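# When Does Sign Descent Minimize a Convex Function? The $1/\sqrt t$ Threshold and the Divergence of ALIAS

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is usually analyzed through gradient norms, even for convex objectives. We ask whether it minimizes the objective. We consider smooth convex functions on $\mathbb R^d$ that attain their minimum $f^*$ and may have unbounded sublevel sets. Gradients are exact, and there is no momentum or weight decay.

For $d\ge4$, a nonincreasing stepsize schedule gives $f(x^t)\to f^*$ on every such problem if and only if $\sum_t\gamma^t=\infty$ and $\gamma^t=O(t^{-1/2})$. For $\gamma^t\propto(t+1)^{-\alpha}$ with $0<\alpha<1$, the error is $o(t^{1-2\alpha})$, and this cannot be improved when $d\ge4$. For $\alpha<1/2$ the values can tend to infinity.

The parameter-free method ALIAS imitates the critical schedule but does not inherit its convergence. Its values can be unbounded on a problem in $\mathbb R^4$, even when $f^*$ is supplied. Its best iterate always has error $O((\ln\ln T/\ln T)^{1/d})$, and on a problem in $\mathbb R^4$ this error is $\Omega(1/\ln^2T)$.

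## 1 Introduction

Sign-based optimizers are cheap to store and to communicate. Their basic form is

$$x^{t+1}=x^t-\gamma^t\,\mathrm{sign}(\nabla f(x^t)).\tag{1}$$

The standard analysis bounds the average gradient norm and recommends stepsizes of order $1/\sqrt T$. Medyakov et al. (2026) remove the tuning of this stepsize. Their method, ALIAS, divides an estimate of the initial gap by a running sum of secant estimates of smoothness and takes the square root.

Their theorem assumes convexity and a finite minimum, but concludes only that gradients become small. They explain this by known counterexamples to the convergence of sign methods. Those examples use nonsmooth objectives or stochastic gradients, so they leave the following question open.

> *On a smooth convex function with a minimizer, does ALIAS drive the function value to the minimum? Which stepsizes do?*

Small gradients do not settle this, because the iterates may move away from the minimizers while the function flattens. We show that this happens in dimension four, and that the recommended decay $1/\sqrt t$ is exactly the boundary between convergence and failure.

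## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Guarantees for sign descent.** Bernstein et al. (2018) prove convergence to stationarity, and Balles et al. (2020) relate it to $\ell_\infty$-smoothness. The function-value bound of Kelner et al. (2014) uses steps proportional to the gradient norm and depends on the radius of the initial sublevel set. Kovalev (2025) obtains function-value bounds using weight decay or a boundedness assumption. For Euclidean normalized gradient descent no such device is needed: every vanishing, non-summable schedule drives the best value to $f^*$ (Shor, 1985).

• **Counterexamples.** Karimireddy et al. (2019) show that kinks and noise can mislead the sign direction. Parshakova et al. (2026) prove non-convergence of Muon on convex Lipschitz functions. Richtárik and Qian (2026) study ball-based steps in general norms, show that the distance to a minimizer can increase, and give a convex Lipschitz counterexample. We borrow from this line of work the idea of a misleading kink. Our difficulty is that a smooth function has no kinks at the scale of a vanishing stepsize, so the trajectory must keep reaching new regions in which it is misled.

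• **Parameter-free stepsizes.** ALIAS accumulates its denominator in the manner of AdaGrad (Duchi et al., 2011) and grows its numerator in the manner of D-Adaptation (Defazio and Mishchenko, 2023). We know of no earlier function-value guarantee or counterexample for it.

### 2.2 Contributions

• **An exact criterion.** For $d\ge4$ we characterize the nonincreasing schedules under which (1) minimizes every smooth convex function that has a minimizer.

• **Sharp rates.** For $d\ge4$ we determine the worst-case asymptotic rate of every power schedule with exponent in $(0,1)$.

• **ALIAS.** For both of its options, the last and averaged iterates can have unbounded values in $\mathbb R^4$. The best iterate converges, in the worst case only logarithmically. A one-line change restores convergence of the last iterate.

## 3 Algorithms and Convergence Analysis

• **Notation.** We use $\mathrm{sign}(0)=0$ and write

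$$g^t=\nabla f(x^t),\qquad \delta^t=f(x^t)-f^*,\qquad \Gamma^t=\sum_{i<t}\gamma^i,\qquad \bar x^t=\frac1{t+1}\sum_{i\le t}x^i.$$

Constants in asymptotic notation may depend on the problem and on the inputs of the method, but not on time.

• **Assumptions.** A *problem* is a starting point $x^0\in\mathbb R^d$ and a function $f$ satisfying the following.

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2.** The function $f$ is convex.

**Assumption 3.** The set $X^*$ of minimizers of $f$ is nonempty.

Counterexamples in $\mathbb R^4$ extend to every $d\ge4$ by adding unused coordinates.

### 3.1 Prescribed stepsizes

**Theorem 1.** *Let $d\ge4$ and let $(\gamma^t)$ be positive and nonincreasing. Method (1) satisfies $\delta^t\to0$ on every problem in $\mathbb R^d$ if and only if*

$$\sum_t\gamma^t=\infty\qquad\text{and}\qquad\sup_t\sqrt t\,\gamma^t<\infty.\tag{2}$$

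*If the supremum is infinite, there is a problem in $\mathbb R^4$ on which both $f(x^t)$ and $f(\bar x^t)$ are unbounded. Sufficiency of (2) holds in every dimension and for all positive stepsizes, including non-monotone and adaptive ones.*

**Theorem 2.** *Let $\gamma^t=\gamma^0(t+1)^{-\alpha}$ with $0<\alpha<1$.*

*(a) On every problem, $\delta^t=o(t^{1-2\alpha})$.*

*(b) For every positive sequence $\omega^t\to0$, there is a problem in $\mathbb R^4$ with $\delta^t\ge\omega^t\,t^{1-2\alpha}$ for infinitely many $t$.*

*(c) There are a problem in $\mathbb R^4$ and $c>0$ with $\delta^t\ge c\,t^{1-2\alpha}/\ln^2t$ for all $t\ge2$.*

**Remark 1.** Both theorems hold for spectral descent (Muon without momentum) on matrices with at least four rows and four columns. The upper bounds use only that the direction $s$ satisfies $\|s\|\le1$ and $\langle g,s\rangle=\|g\|_*$, so they hold in every norm. For the lower bounds, apply our function to the first four diagonal entries. The gradient is then diagonal, and its polar factor is its entrywise sign.

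**Discussion of the results.** The governing quantity is $\gamma^t\Gamma^t$. After travelling a distance $\Gamma^t$, the method can reach a point with gap $\delta$ and slope only about $\delta/\Gamma^t$. If that slope is much smaller than $L\gamma^t$, the function can look nonsmooth at the scale of one step, and sign descent can climb. This permits gaps of almost $L\gamma^t\Gamma^t$.

For $\gamma^t\propto1/\sqrt t$ this product is of constant order, and the usual argument based on $\sum_t(\gamma^t)^2<\infty$ is unavailable. A packing argument in $\mathbb R^d$ decides this case in favor of convergence. By Theorem 2(b), that convergence can be arbitrarily slow.

### 3.2 Parameter-free stepsizes

The recursion of ALIAS needs two points before it produces a stepsize, so we treat the first stepsize as an input.

> **Algorithm 1: ALIAS** (Medyakov et al., 2026)
>
> **Input:** $x^0$, $\gamma^0>0$, $\eta^0\ge0$, and either $D^0>0$ (Option I) or $\tilde f\le f^*$ (Option II).
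>
> Perform (1), stopping if the gradient vanishes. For $t\ge1$ use
> $$\eta^t=\eta^{t-1}+\frac{\|g^t-g^{t-1}\|_1}{\|x^t-x^{t-1}\|_\infty},\qquad\gamma^t=\sqrt{D^t/\eta^t}.$$
> Option I: $D^t=\max\big\{D^{t-1},\ \sum_{i<t}\gamma^i\langle g^{i+1},\mathrm{sign}(g^i)\rangle\big\}$.
>
> Option II: $D^t=f(x^0)-\tilde f$.

The choice $\eta^0=0$ is the parameter-free method, and $\eta^0=L$ is its variant for known smoothness. We consider only runs with $\eta^1>0$, since the method is otherwise undefined.

**Theorem 3.** *Fix either option and any values of its scalar inputs.*

*(a) On every problem in $\mathbb R^d$,*
$$\min_{t\le T}\delta^t=O\Big(\Big(\frac{\ln\ln T}{\ln T}\Big)^{1/d}\Big).$$

*(b) There are a problem in $\mathbb R^4$ and $c>0$ with $\delta^t\ge c/\ln^2t$ for all $t\ge2$.*

*(c) There is a problem in $\mathbb R^4$ on which $g^t\to0$, while both $f(x^t)$ and $f(\bar x^t)$ are unbounded.*

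*Under Option II, parts (b) and (c) hold with $\tilde f=f^*$.*

**Remark 2.** Add any constant $\nu>0$ to each increment of $\eta^t$. Since $D^t$ stays between two positive constants (Appendix A), this gives $\gamma^t=\Theta(t^{-1/2})$. By Theorem 1, the modified method satisfies $\delta^t\to0$ on every problem.

**Discussion of the results.** Part (c) is consistent with the stationarity theorem of Medyakov et al. It also separates ALIAS from the schedule it imitates: $\gamma^0/\sqrt{t+1}$ minimizes the same function for every $\gamma^0>0$. The adaptation causes the failure. In nearly flat regions the secant terms are tiny, so the stepsize decays too slowly relative to the distance travelled.

## 4 Conclusion

Under Assumptions 1–3 and in dimension at least four, $1/\sqrt t$ is the slowest monotone decay with which sign descent always minimizes the objective. Learning the decay from secants loses this guarantee.

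We do not determine the criterion in dimensions two and three, or the exact power of the logarithm in Theorem 3. Momentum, weight decay and stochastic gradients are outside our results.

## Appendix A. Proofs of the Upper Bounds

Fix $x^*\in X^*$. All stepsize sequences below are bounded. Put

$$r^t=\|x^0-x^*\|_\infty+\sup_i\gamma^i+\Gamma^t.$$

Then $\|x^t-x^*\|_\infty\le r^t$, $r^{t+1}\le2r^t$, and $\gamma^t/r^t\ge\ln(r^{t+1}/r^t)$. Smoothness gives

$$\delta^{t+1}\le\delta^t-\gamma^t\|g^t\|_1+\tfrac L2(\gamma^t)^2.\tag{3}$$

**Lemma 1 (few flat scales).** *Let $0<\varepsilon\le M$ and $\Lambda=2M/\varepsilon$. Call $t$ flat if $\delta^t\ge\varepsilon$ and $\|g^t\|_1\le M/r^t$. The values of $r^t$ at flat times are covered by at most $(1+2\Lambda)^d$ intervals of the form $[r,\Lambda r)$.*

*Proof.* Put $v^t=(x^t-x^*)/r^t$, so that $\|v^t\|_\infty\le1$. Let $s,t$ be flat with $r^t\ge\Lambda r^s$. By convexity $\delta^t\le\|g^t\|_1r^t\le M$, and therefore

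$$f(x^*+r^sv^t)-f^*\le\frac{r^s}{r^t}\,\delta^t\le\frac\varepsilon2.$$

Convexity at $x^s=x^*+r^sv^s$ now yields

$$\frac\varepsilon2\le f(x^s)-f(x^*+r^sv^t)\le M\|v^s-v^t\|_\infty.$$

Select flat times greedily, each time taking the first one whose radius is at least $\Lambda$ times the previously selected radius. The selected vectors $v^t$ are $1/\Lambda$-separated in the unit ball. Comparing volumes shows that there are at most $(1+2\Lambda)^d$ of them. Their intervals cover all flat radii. ∎

**Proof of sufficiency in Theorem 1.** By (2), $r^t\to\infty$ and $\gamma^tr^t\le C$ for some $C$. Fix $\varepsilon>0$ and take $M=\max\{\varepsilon,1+LC/2\}$. By Lemma 1, only finitely many times are flat. Hence for all large $t$, (3) gives

$$\delta^t\ge\varepsilon\quad\Longrightarrow\quad\delta^{t+1}\le\delta^t-\gamma^t/r^t.$$

Since $\sum_t\gamma^t/r^t=\infty$, we have $\delta^t<\varepsilon$ infinitely often. At large times the gap decreases whenever it is at least $\varepsilon$, and a single step increases it by at most $L(\gamma^t)^2/2\to0$. Thus $\limsup\delta^t\le\varepsilon$. ∎

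**Proof of Theorem 2(a).** Since $\gamma^t\to0$, summing (3) gives $\delta^t=o(r^t)$. We claim that $\mathrm{dist}_\infty(x^t,X^*)=o(r^t)$.

This is a standard recession argument. Suppose $v^t\to v$ along a subsequence. For each $\lambda\ge0$ and large $t$, convexity gives $f(x^*+\lambda v^t)-f^*\le\lambda\delta^t/r^t\to0$. So the whole ray $x^*+\mathbb R_+v$ lies in $X^*$, and $\mathrm{dist}_\infty(x^t,X^*)/r^t\le\|v^t-v\|_\infty\to0$ along the subsequence. Compactness of the unit ball proves the claim.

We have $\delta^t\le\|g^t\|_1\,\mathrm{dist}_\infty(x^t,X^*)$ and $r^t=O(t\gamma^t)$. Therefore, for each $M>1$ and all large $t$,

$$\delta^{t+1}\le(1-M/t)\,\delta^t+\tfrac L2(\gamma^0)^2t^{-2\alpha}.$$

Put $a^t=t^{2\alpha-1}\delta^t$. Since $(1+1/t)^{2\alpha-1}\le1+1/t$, we obtain

$$a^{t+1}\le\Big(1-\frac{M-1}t\Big)a^t+\frac{L(\gamma^0)^2}t.$$

Hence $\limsup a^t\le L(\gamma^0)^2/(M-1)$. Let $M\to\infty$. ∎

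**Proof of Theorem 3(a).** We may assume that no iterate is a minimizer. Convexity gives

$$\gamma^t\langle g^{t+1},\mathrm{sign}(g^t)\rangle\le f(x^t)-f(x^{t+1}).\tag{4}$$

Under Option I this implies $D^0\le D^t\le\max\{D^0,\delta^0\}$, as observed by Medyakov et al. So under either option $D^t$ is nondecreasing and lies in an interval $[D_-,D_+]$ with $D_->0$. Since $\eta^1\le\eta^t\le\eta^0+Lt$, the stepsizes are bounded and $\gamma^t=\Omega(t^{-1/2})$. Consequently

$$\ln(r^T/r^0)\ge\tfrac12\ln T-O(1).$$

For $t\ge1$, (4) and the definition of $\eta^{t+1}$ give

$$\gamma^t\|g^t\|_1\le\delta^t-\delta^{t+1}+D_+\frac{\eta^{t+1}-\eta^t}{\eta^t}\le\delta^t-\delta^{t+1}+D_+\Big(1+\frac L{\eta^1}\Big)\ln\frac{\eta^{t+1}}{\eta^t}.$$

Thus $\sum_{t<T}\gamma^t\|g^t\|_1\le C\ln T$ for some $C$ and all $T\ge2$.

Apply Lemma 1 with $\varepsilon=\min_{t\le T}\delta^t$ and $M=\max\{4C,\delta^0\}$, and split the sum $\sum_{t<T}\ln(r^{t+1}/r^t)$. Flat times contribute at most $(1+2\Lambda)^d\ln(2\Lambda)$. Every other time contributes at most $\gamma^t\|g^t\|_1/M$, for a total of at most $\frac14\ln T$. Therefore

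$$(1+2\Lambda)^d\ln(2\Lambda)\ge\tfrac14\ln T-O(1).$$

This gives $\Lambda=\Omega((\ln T/\ln\ln T)^{1/d})$, and $\varepsilon=2M/\Lambda$. ∎

## Appendix B. The Hard Function

The function has three climbing coordinates and a clock. In a typical step the largest climbing coordinate goes down and the other two go up, so their sum rises. A concave ceiling controls the speed of the climb. Near ties, smoothing can reverse the climb, so the clock shifts the three coordinates at different rates to make ties rare. As the clock advances, the gradient shrinks.

### B.1 Construction

Fix $B\ge1$ and put $K=10^5B$. The remaining parameters are:

- a *profile* $\psi_0$: a concave function on $[0,\infty)$ with $\psi_0(0)=0$ and slopes in $[0,0.01]$, such that $\vartheta(u):=\psi_0(u)/u\to0$ as $u\to\infty$;
- thresholds $0=U_0<U_1<\cdots\to\infty$ with $U_1\ge100K$;
- weights $1\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$.

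Extend $\psi_0$ to $u<0$ with slope $0.01$, and put $\psi=24K+\psi_0$. For $x=(y_1,y_2,y_3,u)\in\mathbb R^4$ define

$$z_i=y_i-\beta_iu,\qquad(\beta_1,\beta_2,\beta_3)=(0.02,\,0.03,\,0.04),\qquad S=z_1+z_2+z_3,$$

$$N(x)=\max_iz_i-\frac S6+\sum_{i=1}^3\big(z_i-\psi(u)\big)_+.$$

The function $N$ is convex, and $N\ge S/6$. Put $b_k=\psi(U_k)/(2U_k)$. The ratio $\psi(u)/u$ is nonincreasing on $(0,\infty)$, so $b_k\le1/4$ and $b_k\to0$. Define

$$\ell_k=N-5K-b_ku,\qquad F=\max\Big\{0,\ \sup_k\epsilon_k\ell_k\Big\},\qquad f(x)=\min_p\Big\{F(p)+\tfrac12\|x-p\|_2^2\Big\}.$$

The starting point is $x^0=(24K,24K,24K,0)$.

We use standard properties of the Moreau envelope (Bauschke and Combettes, 2017). The function $f$ is convex, satisfies $f\le F$, and has the same minimum and minimizers as $F$. Its gradient is $1$-Lipschitz in the Euclidean norm, and

$$\nabla f(x)\in\partial F\big(x-\nabla f(x)\big),\qquad\|\nabla f(x)\|_2\le\|\zeta\|_2\quad\text{for all }\zeta\in\partial F(x).\tag{5}$$

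Thus Assumption 1 holds with $L=4$. Every point with $z=0$ and $u\ge0$ is a minimizer, $f^*=0$, and $f(x^0)\le7K\epsilon_1$.

**Proposition 1.** *There are affine functions $A_k\le f$ with the following property. Run (1) on $f$ from $x^0$ with positive stepsizes $\gamma^0,\dots,\gamma^{T-1}$ such that*

$$\gamma^0+\sum_{t<T-1}|\gamma^{t+1}-\gamma^t|\le B,\tag{6}$$

$$\gamma^t\ge10^4\epsilon_k\quad\text{whenever }t<T\text{ and }U_{k-1}\le\Gamma^t<U_k.\tag{7}$$

*Then for all $t\le T$ we have $u^t=\Gamma^t$, $f(x^t)>0$, and*

$$\|\nabla f(x^t)\|_1\le10\epsilon_k\qquad\text{if }\Gamma^t\ge U_{k-1},\tag{8}$$

$$A_k(x^t)\ge\frac{\epsilon_k}2\big(\psi_0(\Gamma^t)-\vartheta(U_k)\Gamma^t\big)\qquad\text{if }\Gamma^t\le U_k/2.\tag{9}$$

### B.2 Signs of the gradient

**Lemma 2.** *Let $g=\nabla f(x)=(g_1,g_2,g_3,g_u)$ satisfy $0<\|g\|_1\le w$. Then:*

*(S1) $g_u<0$, and $g_i>0$ for at least one $i\le3$;*

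*(S2) if $z_i>\psi(u)+w$, then $g_i>0$;*

*(S3) if $z_i<\psi(u)-w$ and $z_i<\max_jz_j-w$, then $g_i<0$.*

*Proof.* Every subgradient $\xi$ of $N$ at a point $p$ has the form

$$\xi_i=\pi_i-\tfrac16+q_i,\qquad\xi_u=-\sum_i\beta_i\xi_i-\sum_iq_i\psi_i'.$$

Here $\pi$ is a probability vector supported on the largest coordinates $z_i(p)$, and $\psi'_i\in[0,0.01]$. The number $q_i\in[0,1]$ equals $1$ if $z_i>\psi(u)$ at $p$, and equals $0$ if $z_i<\psi(u)$ at $p$. It follows that

$$\sum_{i\le3}\xi_i\ge\tfrac12,\qquad\xi_u\le-0.02+\tfrac{0.09}6<0,\qquad\|\xi\|_1\le4.75.\tag{10}$$

Write $F=\Phi(N-5K,-u)$, where $\Phi(a,v)=\max\{0,\sup_k\epsilon_k(a+b_kv)\}$ is finite, convex and nondecreasing in both arguments. Its subgradients $(\lambda,\mu)$ lie in the closed convex hull of $0$ and the points $\epsilon_k(1,b_k)$, so $0\le\mu\le\lambda/4$.

Take $p=x-g$. By (5) and the convex chain rule (Hiriart-Urruty and Lemaréchal, 2001, Theorem D.4.3.1),

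$$g=\lambda\xi-\mu(0,0,0,1)$$

for such a pair $(\lambda,\mu)$ and some $\xi\in\partial N(p)$. Since $g\ne0$, we have $\lambda>0$, and (10) gives (S1).

Between $x$ and $p$, each quantity $z_i-z_j$ and $z_i-\psi(u)$ changes by at most $\|g\|_1$. So $q_i=1$ in case (S2), and $\pi_i=q_i=0$ in case (S3). ∎

### B.3 The trajectory follows the ceiling

**Lemma 3.** *Assume (6). Suppose (S1)–(S3) hold at $x^t$ with $w=w^t:=\gamma^t/1000$ for all $t<T$. Then $u^T=\Gamma^T$ and $|z_i^T-\psi(u^T)|\le K$ for $i=1,2,3$.*

*Proof.* The case $T=0$ is immediate. By (6), all stepsizes are at most $B$. By (S1), step $t$ increases $u$ by $\gamma^t$. Writing $\sigma_i=\mathrm{sign}(g_i^t)$, it changes $z_i$ by $-\gamma^t(\sigma_i+\beta_i)$ and increases $\psi(u)$ by between $0$ and $0.01\gamma^t$.

Put $e_i=z_i-\psi(u)$ and $E=e_1+e_2+e_3$. All of these vanish at time $0$.

*Upper bound.* If $e_i>w^t$, then $e_i$ decreases by (S2). In any step it rises by at most $B$. Hence $e_i\le2B$ throughout.

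*Spread.* Put $Q_j=S-3z_j=E-3e_j$. If $\sigma_j=-1$, then $\sum_i\sigma_i\ge-1$ by (S1), so $Q_j$ changes by at most $\gamma^t(1-0.09-3+0.12)<0$.

If $\sigma_j\ne-1$, then (S3) and the upper bound give $z_i-z_j\le3B$ for all $i$. In that case $Q_j\le6B$ before the step and $Q_j\le11B$ after it. Hence at all times

$$e_j\ge(E-11B)/3.\tag{11}$$

*Single steps.* Every step changes $E$ by at least $\gamma^t(-\sum_i\sigma_i-0.12)\ge-4\gamma^t$. Call $t$ *free* if $e_i<-w^t$ for all $i$. At a time that is not free, some $e_i\ge-B$. Applying (11) to the other two coordinates gives $E\ge-25B$.

Call a pair $\{i,j\}$ *tied* at time $t$ if $|z_i-z_j|\le w^t$, and let $n^t$ count the tied pairs. At a free time, suppose $m$ coordinates have $\sigma_i\ge0$. By (S3) they all lie within $w^t$ of the maximum, so $n^t\ge m-1$. Also $\sum_i\sigma_i\le2m-3$. Therefore

$$E^{t+1}-E^t\ge\gamma^t(0.88-2n^t).\tag{12}$$

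*Windows.* Consider eight consecutive free times. Let $\gamma$ be the first stepsize in this window, and let $v$ be the total variation of the stepsizes within it.

Suppose $v\le\gamma/2000$. We claim that no pair is tied twice in the window. Over $h\in\{1,\dots,7\}$ steps, $z_i-z_j$ changes by

$$-\gamma\big(n+h(\beta_i-\beta_j)\big)\quad\text{for some integer }n,$$

up to an error of at most $7\cdot2.02\,v\le0.0075\gamma$. Since $h|\beta_i-\beta_j|\in[0.01,0.14]$, the change has absolute value at least $0.0025\gamma$. Two ties would make it at most $2(\gamma+v)/1000<0.0025\gamma$, which proves the claim.

Thus $\sum n^t\le3$ over the window. By (12), $E$ increases over the window by at least $7.04(\gamma-v)-6(\gamma+v)>0$.

If instead $v>\gamma/2000$, then $E$ decreases over the window by at most $32(\gamma+v)\le64032\,v$.

*Conclusion.* Take the last time before $T$ that is not free; time $0$ is not free. Divide the later steps into disjoint windows, leaving at most seven steps over. The variations of the windows sum to at most $B$, so

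$$E^T\ge-25B-4B-28B-64032B.$$

By (11), $e_j^T\ge-K$ for every $j$. ∎

### B.4 Proof of Proposition 1

Call the set $\{u\ge0,\ \max_i|z_i-\psi(u)|\le K\}$ the *tube*. In the tube,

$$\tfrac12\psi(u)-\tfrac12K\le\tfrac16S\le N<\tfrac12\psi(u)+5K.\tag{13}$$

Let $x$ lie in the tube. Since $\psi(u)\ge24K$ and $b_k\to0$, we have $\ell_k(x)>0$ for large $k$. So $x$ is not a minimizer, $f(x)>0$, and $\nabla f(x)\ne0$.

Suppose also that $u\ge U_{k-1}$. For $1\le j<k$ we have $\psi(u)/2\le b_ju$, so $\ell_j(x)<0$ by (13). Near $x$, the terms with $j<k$ therefore do not affect $F$. By (10) and $b_j\le1/4$, the subgradients of $F$ at $x$ have $\ell_1$-norm at most $5\epsilon_k$. Now (5) gives $\|\nabla f(x)\|_1\le10\epsilon_k$.

We proceed by induction on $t$. If (S1)–(S3) hold at all earlier times, Lemma 3 puts $x^t$ in the tube with $u^t=\Gamma^t$. For $t<T$, condition (7) then gives $0<\|\nabla f(x^t)\|_1\le\gamma^t/1000$, and Lemma 2 continues the induction. This proves everything except (9).

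Put $m_k=S/6-5K-b_ku$. This function is affine, $\|\nabla m_k\|_2\le1$, and $F\ge\epsilon_km_k$. Taking Moreau envelopes gives

$$f\ge\epsilon_km_k-\epsilon_k^2/2\ge A_k:=\epsilon_k\big(m_k-\tfrac12\big).$$

For $u\le U_k/2$ we have $b_ku\le6K+\vartheta(U_k)u/2$. Hence at such points of the tube, (13) yields

$$m_k-\tfrac12\ge\big(12K-\tfrac12K-5K-6K-\tfrac12\big)+\tfrac12\big(\psi_0(u)-\vartheta(U_k)u\big).$$

The first bracket is nonnegative, which proves (9). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Two profiles

In this subsection, assume that (6) and (7) hold for every $T$ and that $\Gamma^t\to\infty$.

**Peaks.** Given the thresholds, let $\psi_0$ have slope $\theta_k=4^{-k}/100$ on $[U_{k-1}/4,\,U_k/4]$. For $0<u\le U_k/4$, concavity gives

$$\vartheta(u)\ge\vartheta(U_k/4)\ge\theta_k,\qquad\vartheta(U_k)\le\tfrac14\vartheta(U_k/4)+\tfrac14\theta_k.$$

So $\vartheta(u)-\vartheta(U_k)\ge\theta_k/2$. By (9), $A_k(x^t)\ge\epsilon_k\theta_k\Gamma^t/4$ whenever $\Gamma^t\le U_k/4$.

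Let $\tau_k$ be the last such time. Then $\Gamma^{\tau_k}\ge U_k/4-B\ge U_k/5$, and

$$f(x^{\tau_k})\ge\frac{4^{-k}\epsilon_kU_k}{2000}.\tag{14}$$

Suppose also that $\gamma^s\le C\gamma^t$ for all $s\ge t$. Then $\Gamma^{\tau_k}\le(1+C)\Gamma^t$ for $\tau_k/2\le t\le\tau_k$. Averaging the affine function $A_k$ over $t\le\tau_k$ gives

$$f(\bar x^{\tau_k})\ge\frac{4^{-k}\epsilon_kU_k}{4000(1+C)}.\tag{15}$$

**A bound at all times.** Take $U_k=2^k\cdot100K$ and

$$\psi_0(u)=\frac{u}{100\ln(u+e^2)}.$$

Differentiating twice and using $\ln(u+e^2)\ge2$ shows that this is a profile. It satisfies $\vartheta(u)-\vartheta(2u)=\Omega(1/\ln^2u)$. For large $t$, choose $k(t)$ with $2\Gamma^t\le U_{k(t)}<4\Gamma^t$. Then (9) gives

$$f(x^t)=\Omega\big(\epsilon_{k(t)}\,\Gamma^t/\ln^2\Gamma^t\big).\tag{16}$$

### C.2 Prescribed stepsizes

A nonincreasing schedule satisfies (6) with $B=\max\{1,2\gamma^0\}$.

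**Proof of necessity in Theorem 1.** If $\sum_t\gamma^t<\infty$, the method fails on $\frac12\|x\|_2^2$ from a distant starting point.

Suppose $\sup_t\sqrt t\,\gamma^t=\infty$. Then $\gamma^t\Gamma^t\ge t(\gamma^t)^2$ is unbounded, and in particular $\Gamma^t\to\infty$. Choose increasing times $t_k$ with $\gamma^{t_k}\Gamma^{t_k}\ge k4^k$ and $\Gamma^{t_1}\ge100K$. Use the peak profile with

$$U_k=\Gamma^{t_k},\qquad\epsilon_k=\gamma^{t_k}\min\{10^{-4},1/\gamma^0\}.\tag{17}$$

Monotonicity gives (7). By (14) and (15), both $f(x^{\tau_k})$ and $f(\bar x^{\tau_k})$ are $\Omega(k)$. ∎

**Proof of Theorem 2(b).** Use (17) again, for a rapidly increasing sequence $t_k$. Here $\Gamma^t=\Theta(t^{1-\alpha})$, so $\tau_k=\Theta(t_k)$. Thus (14) gives $f(x^{\tau_k})\ge c\,4^{-k}\tau_k^{1-2\alpha}$, with $c>0$ depending only on the schedule. Choose $t_k$ so large that $\omega^{\tau_k}\le c\,4^{-k}$. ∎

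**Proof of Theorem 2(c).** Use the second profile. If $\Gamma^t<U_k$, then $\gamma^t\ge c_1U_k^{-\alpha/(1-\alpha)}$ for a constant $c_1>0$. So (7) holds for $\epsilon_k=c_2U_k^{-\alpha/(1-\alpha)}$ with $c_2$ small. Now (16) gives the bound for large $t$. Since $f(x^t)>0$ at all times, decreasing $c$ covers the remaining $t$. ∎

### C.3 ALIAS

We run ALIAS on

$$\hat f(x)=f(x)+(1-u/\gamma^0)_+^2.$$

This function is convex, attains its minimum $0$, and satisfies Assumption 1 with $\hat L=4+2/(\gamma^0)^2$. Under Option II we take $\tilde f=0$; adding a constant to $\hat f$ handles any other value of this input.

The added term serves only to control the first secant. It does not change the signs at $x^0$, and its gradient vanishes once $u\ge\gamma^0$. So as long as (6) and (7) hold, the trajectory is that of (1) on $f$ with the same stepsizes. Lower bounds for $f$ apply to $\hat f$ because $\hat f\ge f$.

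We fix the constants before the remaining parameters. Let $[D_-,D_+]$ be $[D^0,\max\{D^0,2\}]$ under Option I and $[1,2]$ under Option II. Put

$$B=1+\gamma^0\big(2+3\sqrt{D_+}\big),$$

and require

$$\epsilon_1\le\min\Big\{\frac1{7K},\ \frac1{20\gamma^0},\ \frac{\gamma^0}{10^4}\Big\}.\tag{18}$$

Then $\hat f(x^0)\in[1,2]$, so $D^t\in[D_-,D_+]$. Proposition 1 applies to the first step, and (8) gives

$$\eta^1\ge\frac{2/\gamma^0-20\epsilon_1}{\gamma^0}\ge\frac1{(\gamma^0)^2}.$$

For $t\ge1$, the stepsize is the product of the nondecreasing factor $\sqrt{D^t}\le\sqrt{D_+}$ and the nonincreasing factor $(\eta^t)^{-1/2}\le\gamma^0$. Hence (6) always holds, and $\gamma^s\le C\gamma^t$ for $s\ge t$ with a constant $C$. Finally, $\eta^t\le\eta^0+\hat Lt$ gives

$$\gamma^t\ge c_0/\sqrt{t+1},\qquad c_0\sqrt t\le\Gamma^t\le Bt,\tag{19}$$

where $c_0>0$ does not depend on the profile, thresholds or weights. It remains to arrange (7).

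**Proof of Theorem 3(b).** Use the second profile. By (19), $\gamma^t\ge c_0^2/(\Gamma^t+c_0)$. So (7) and (18) hold for $\epsilon_k=c_1/U_k$ with $c_1$ small. Then (16) and (19) give $\hat f(x^t)=\Omega(1/\ln^2t)$. Positivity covers the finitely many remaining $t$. ∎

**Proof of Theorem 3(c).** Put $H_k=k4^k$ and

$$\mu_k=\sqrt{\frac{D_-}{\eta^0+\hat L}}\ \exp\Big(-\frac{20}{D_-}\sum_{j\le k}H_j\Big).$$

Choose decreasing weights $\epsilon_k\le10^{-4}\mu_k$ that satisfy (18) and $H_1/\epsilon_1\ge100K$. Use the peak profile with $U_k=H_k/\epsilon_k$.

We prove (7) by induction. It holds at $t=0$ by (18). Suppose it holds for all $t<T$, and let $U_{k-1}\le\Gamma^T<U_k$.

Consider $1\le t<T$ with $U_{j-1}\le\Gamma^t<U_j$. By (8), both $g^t$ and $g^{t+1}$ have $\ell_1$-norm at most $10\epsilon_j$. Therefore

$$\ln\frac{\eta^{t+1}}{\eta^t}\le\frac{20\epsilon_j}{\gamma^t\eta^t}=\frac{20\epsilon_j\gamma^t}{D^t}.$$

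For each $j\le k$, the corresponding stepsizes sum to at most $U_j+B\le2U_j$. Since $\epsilon_jU_j=H_j$, we get

$$\ln\frac{\eta^T}{\eta^1}\le\frac{40}{D_-}\sum_{j\le k}H_j.$$

Together with $\eta^1\le\eta^0+\hat L$, this gives $\gamma^T\ge\mu_k\ge10^4\epsilon_k$, completing the induction.

By (19), $\Gamma^t\to\infty$, so (8) gives $g^t\to0$. Since $4^{-k}\epsilon_kU_k=k$, bounds (14) and (15) show that $\hat f(x^{\tau_k})$ and $\hat f(\bar x^{\tau_k})$ tend to infinity. ∎
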